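# INTERIOR GRADIENT BOUNDS FOR APPROXIMATE PLATEAU PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Schechter [1, §8] proved that relaxation solves the approximate Plateau problem, in which one minimizes $h^2\sum(1+p^2+q^2)^{1/2}$ with $p,q$ forward difference quotients. He obtains a relaxation parameter of order $h^6$ for this problem, whereas for uniformly elliptic problems it is independent of $h$. The loss comes from the lack of a good bound for $p$ and $q$. We ask whether the difference quotients of the solution are bounded in the interior, independently of $h$.

For a solution $v$ of the minimal surface equation with $|v|\le M$ in the ball $|x|<R$, it is known that

$$|\nabla v(0)|\le Ce^{CM/R}. \tag{1.1}$$

This is due to Finn [2] in the plane and to Bombieri, De Giorgi and Miranda [3] in general. The usual proofs rely on comparison principles or on a chain rule for functions of the gradient. They do not carry over to the difference equations, which are not of positive type.

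It is shown here that (1.1) holds for the difference equations, with $C$ independent of $h$. The result is valid in every dimension and for every discretization satisfying conditions (a)–(c) of §2. These include Lagrange finite elements of any fixed degree on quasi-uniform triangulations, with no acuteness condition.

As an application we consider a bounded Lipschitz domain and $C^2$ data. The discrete gradients then converge, uniformly on compact subsets and at an algebraic rate, to the gradient of the generalized solution, even if that solution does not take the boundary values. We also show that the exponential in (1.1) is necessary, and that the one-sided form of the classical estimate is false for forward differences.

Interior bounds for difference quotients in linear problems go back to Courant, Friedrichs and Lewy [4]. For linear finite element problems see Schatz and Wahlbin [5] and, for Hölder bounds under an angle condition, Diening, Scharle and Süli [6]. For minimal surfaces, the error estimates of Johnson and Thomée [7] and Rannacher [8] assume a solution regular up to the boundary, and Jouron [9] treats convergence to generalized solutions in integral norms. I know of no earlier discrete form of (1.1).

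The plan of borrowing regularity from a limit equation is that of Avellaneda and Lin [10] and Armstrong and Smart [11] in homogenization. Lemma 4.2 adapts the excess decay method of partial regularity theory (cf. [12]). The point requiring care is that every loss must be a fixed power of the slope.

**2. Definitions.** Let $B(x,r)$ be the open ball in $E_d$, $d\ge2$, let $B_r=B(0,r)$, and let $\operatorname{av}$ denote the mean value. Put

$$F(\xi)=(1+|\xi|^2)^{1/2},\qquad \sigma=\nabla F,\qquad V=F-1,$$
$$e(\xi,\eta)=F(\xi)-F(\eta)-\sigma(\eta)\cdot(\xi-\eta).$$

We use $V$ for scalar arguments as well. It is convex, and for $s,t\ge0$ and $0\le\lambda\le1$,

$$\tfrac13\min(t,t^2)\le V(t)\le\min(t,t^2),\quad V(s+t)\le2V(s)+2V(t),\quad V(\lambda t)\le\lambda V(t).$$

We have $|\sigma|\le1$, the eigenvalues of $F''$ lie between $F^{-3}$ and $1$, and $F'''$ is bounded. Hence

$$(\sigma(\xi)-\sigma(\eta))\cdot(\xi-\eta)\ge\max\{|\sigma(\xi)-\sigma(\eta)|^2,\ e(\xi,\eta)\}, \tag{2.1}$$

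$$|\sigma(\xi)-\sigma(\eta)|^2+|\sigma(\xi)-\sigma(\eta)-F''(\eta)(\xi-\eta)|\le CV(\xi-\eta), \tag{2.2}$$

$$V(\xi-\eta)\le CK^3e(\xi,\eta)\qquad(|\eta|\le K,\ K\ge1). \tag{2.3}$$

For (2.3), use Taylor's formula when $|\xi-\eta|\le1$, and convexity along rays from $\eta$ otherwise.

Let a locally finite set of *nodes* be given, such that every point is within distance $h$ of a node. A *mesh function* is a real function $u$ on the nodes. Let $\bar u(x)$ be its value at a nearest node, ties being settled by a fixed ordering. Let $[u](x)$ be the maximum of $|u|$ over the nodes within distance $h$ of $x$.

A *discrete gradient* is a linear map $D$ from mesh functions to measurable vector fields. We assume that for some $\Lambda\ge2$, with $m_u(x)=\operatorname{av}_{B(x,\Lambda h)}|Du|$,

(a) $|Du(x)|\le\Lambda[u](x)/h$, and $D\ell=\nabla\ell$ for affine $\ell$;

(b) $|u(P)-u(Q)|\le\Lambda h\,m_u(x)$ for nodes $P,Q$ within distance $2h$ of $x$;

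(c) $\int Du=0$ if $u$ has finite support.

Related axioms are used in [13]. We call $u$ a *solution in* $U$ if

$$\int\sigma(Du)\cdot Dg=0 \tag{2.4}$$

for every $g$ supported on finitely many nodes of $U$. By convexity, no such perturbation of $u$ lowers $\int F(Du)$. A *classical solution* is a smooth $v$ with $\operatorname{div}\sigma(\nabla v)=0$.

To obtain the equations of [1], take a cubic lattice. On each cell let $Du$ be the vector of forward difference quotients at the lowest corner, and let $h$ be the diameter of the cell. Then (a)–(c) hold with $\Lambda=\Lambda(d)$.

For Lagrange elements on a quasi-uniform triangulation, let $h$ be the largest diameter and $Du$ the gradient of the interpolant. Then (a) is the inverse inequality and (c) is the divergence theorem. Condition (b) follows from the equivalence of norms on polynomials, applied to the boundedly many simplices meeting the segment $PQ$. The arguments of §§3–5 are local, so the mesh need only cover the ball considered.

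From now on $C$ denotes constants depending only on $d$ and $\Lambda$. Conditions (a) and (b) give

$$|Du|\le\Lambda^2m_u,\qquad [u]\le|\bar u|+\Lambda h\,m_u. \tag{2.5}$$

Let $\zeta$ be of class $C^2$. Applying (a) to $\zeta$ minus its linear Taylor polynomial at $x$, and to $(\zeta-\zeta(x))u$, we get

$$|D\zeta-\nabla\zeta|(x)\le\Lambda h\sup_{B(x,h)}|\nabla^2\zeta|, \tag{2.6}$$

$$|D(\zeta u)-\zeta Du|(x)\le\Lambda[u](x)\sup_{B(x,h)}|\nabla\zeta|. \tag{2.7}$$

Dividing $x$, $u$ and $h$ by the same number preserves (a)–(c) and (2.4).

**3. Smoothing of mesh functions.** Fix an even, smooth $\varphi\ge0$ with support in $B_1$ and integral one. Let $\varphi^\epsilon(x)=\epsilon^{-d}\varphi(x/\epsilon)$ and $f_\epsilon=f*\varphi^\epsilon$. For a mesh function put $u_\epsilon=(\bar u)_\epsilon$.

LEMMA 3.1. *Let $\Lambda h\le\epsilon\le1/100$, and let $\Theta(t)$ be $t$ or $V(t)$. For every mesh function $u$ and $|y|\le4\epsilon$,*

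$$\int_{B_{7/8}}\Theta\Big(\frac{|\bar u(x+y)-\bar u(x)|}{5\Lambda\epsilon}\Big)dx\le\int_{B_1}\Theta(|Du|). \tag{3.1}$$

*The same holds with $u_\epsilon(x)$ or $(u_\epsilon)_\epsilon(x)$ in place of $\bar u(x+y)$. Moreover, in $B_{3/4}$,*

$$\big|\nabla^j\big(\nabla u_\epsilon-(Du)_\epsilon\big)\big|\le Ch\epsilon^{-d-1-j}\int_{B_1}|Du|,\qquad j=0,1. \tag{3.2}$$

**Proof.** Divide $y$ into $n=\lceil4\epsilon/h\rceil$ equal steps. By (b),

$$|\bar u(x+y)-\bar u(x)|\le5\Lambda\epsilon\cdot\frac1n\sum_{i=0}^{n-1}m_u(x+iy/n).$$

Jensen's inequality gives (3.1), and averaging over $y$ gives its two variants.

Let $I=\int_{B_1}|Du|$ and $z\in B_{3/4}$. Subtract from $u$ the mean of $\bar u$ over $B(z,2\epsilon)$, which does not affect (3.2). Then (3.1) yields $\int_{B(z,2\epsilon)}|\bar u|\le C\epsilon I$. For smooth $\chi$ supported in $B(z,\epsilon)$ we have, at each point $x$,

$$D(\chi u)=\chi(x)Du+\bar u(x)D\chi+D\big((\chi-\chi(x))(u-\bar u(x))\big).$$

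The last term vanishes outside $B(z,2\epsilon)$ and is at most $\Lambda^2h\,m_u\sup|\nabla\chi|$. Integrating, and using (c) and (2.6), we get

$$\Big|\int(\chi Du+\bar u\nabla\chi)\Big|\le Ch\big(\epsilon\sup|\nabla^2\chi|+\sup|\nabla\chi|\big)I.$$

Taking for $\chi$ the function $\varphi^\epsilon(z-\cdot)$ and its first derivatives, we obtain (3.2).

**4. Nearly affine solutions.** In this section $K\ge2$, and $X\lesssim Y$ means $X\le K^CY$.

LEMMA 4.1. *Let $u$ be a solution in $B_{2r}$, with $r\ge10\Lambda h$. Let $w=u-\ell$, where $\ell$ is affine with gradient $\eta$ and $|\eta|\le K$. Then*

$$\int_{B_r}V(Dw)\le CK^3\int_{B_{2r}}\Big(V(\bar w/r)+\frac hrV(Dw)\Big).$$

**Proof.** Choose $0\le\zeta\le1$, equal to one on $B_r$, supported in $B_{3r/2}$, with $|\nabla\zeta|\le3/r$. Let $s=\sigma(Du)-\sigma(\eta)$. By (2.4) and (c), $\int s\cdot D(\zeta^2w)=0$. Thus (2.7) gives

$$\int\zeta^2s\cdot Dw\le C\int_{B_{7r/4}}\Big(\zeta+\frac hr\Big)|s|\frac{[w]}r .$$

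For $0\le a\le2$, $t\ge0$ and $0<\tau\le1$ we have $at\le\tau a^2+6V(t)/\tau$. Use this with $a=\zeta|s|$ and small $\tau$, and again with $a=|s|$ and $\tau=1$. Since $|s|^2\le s\cdot Dw$, the term $\tau\zeta^2|s|^2$ is absorbed on the left, and

$$\int\zeta^2s\cdot Dw\le C\int_{B_{7r/4}}\Big(V([w]/r)+\frac hr|s|^2\Big).$$

By (2.5), $V([w]/r)\le2V(\bar w/r)+C(h/r)V(m_w)$. The lemma now follows from Jensen's inequality and (2.1)–(2.3).

Write $E(r,\eta)=\operatorname{av}_{B_r}V(Du-\eta)$.

LEMMA 4.2. *There is a number $a=a(d,\Lambda)$ with the following property. If $u$ is a solution in $B_r$, $|\eta|\le K$, $h\le K^{-a}r$ and $E(r,\eta)\le K^{-a}$, then*

$$|Du(0)-\eta|\lesssim E(r,\eta)^{1/2}.$$

**Proof.** Let $\theta=K^{-a_0}$ and $\epsilon=\theta^{d+3}$, where $a_0$ is large and will be fixed below. Until then the constants implied by $\lesssim$ do not depend on $a_0$. We first show that if

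$$|\eta|\le2K,\qquad h\le\epsilon^{d+3}r,\qquad E=E(r,\eta)\le\epsilon^{2d+4}, \tag{4.1}$$

then there is an $\eta'$ with

$$|\eta'-\eta|\lesssim E^{1/2},\qquad E(\theta r,\eta')\le E/4. \tag{4.2}$$

We may take $r=1$. Let $w=u-\ell$ with $\nabla\ell=\eta$, the constant in $\ell$ being chosen so that $w_\epsilon$ has mean zero on $B_{1/2}$. Jensen's inequality gives $\int_{B_1}|Dw|\le CE^{1/2}$. By (3.2) and Poincaré's inequality, also $\int_{B_{1/2}}|w_\epsilon|\le CE^{1/2}$.

Put $A=F''(\eta)$ and write $s=\sigma(Du)-\sigma(\eta)=A\,Dw+f$, so that $\int_{B_1}|f|\le CE$ by (2.2). Then

$$\operatorname{div}(A\nabla w_\epsilon)=\operatorname{div}A\big(\nabla w_\epsilon-(Dw)_\epsilon\big)+\operatorname{div}s_\epsilon-\operatorname{div}f_\epsilon .$$

In $B_{1/2}$ the first term is at most $Ch\epsilon^{-d-2}E^{1/2}$, by (3.2). So is the second, by (2.6), since with $\chi=\varphi^\epsilon(z-\cdot)$ we have

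$$\operatorname{div}s_\epsilon(z)=\int s\cdot(D\chi-\nabla\chi).$$

The third is at most $C\epsilon^{-d-1}E$. Hence (4.1) gives $|\operatorname{div}(A\nabla w_\epsilon)|\le C\epsilon E^{1/2}$.

Let $H$ solve $\operatorname{div}(A\nabla H)=0$ in $B_{1/2}$ with boundary values $w_\epsilon$. The constant matrix $A$ has its eigenvalues between $1/(CK^3)$ and $1$. The maximum principle therefore gives $|w_\epsilon-H|\lesssim\epsilon E^{1/2}$, and so $\int_{B_{1/2}}|H|\lesssim E^{1/2}$. After a linear change of variables, the interior estimates for harmonic functions give

$$|\nabla H|+|\nabla^2H|\lesssim E^{1/2}\quad\text{in }B_{1/4}.$$

Let $L$ be the linear Taylor polynomial of $H$ at $0$, and put $\eta'=\eta+\nabla L$ and $w'=w-L$. Then

$$\overline{w'}=(\bar w-w_\epsilon)+(w_\epsilon-H)+(H-L)+(L-\bar L).$$

In $B_{2\theta}$ each of the last three terms is $\lesssim\theta^2E^{1/2}$. For the first, (3.1) gives

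$$\int_{B_{2\theta}}V\big((\bar w-w_\epsilon)/\theta\big)\le C(\epsilon/\theta)E.$$

Also $\operatorname{av}_{B_{2\theta}}V(Dw')\lesssim\theta^{-d}E$ and $|\eta'|\lesssim1$. Lemma 4.1 now yields

$$E(\theta,\eta')\lesssim\big(\theta^2+\epsilon\theta^{-d-1}+h\theta^{-d-1}\big)E\lesssim\theta^2E .$$

This proves (4.2) once $a_0=a_0(d,\Lambda)$ is fixed sufficiently large.

Now choose $a$ large and apply (4.2) repeatedly, with radii $r_k=\theta^kr$. We obtain vectors $\eta_k$ with

$$E(r_k,\eta_k)\le4^{-k}E,\qquad|\eta_k-\eta|\lesssim E^{1/2},$$

uniformly in $k$. In particular $|\eta_k|\le2K$, so the process continues until the second condition of (4.1) first fails. At that stage $\Lambda h\le r_k\lesssim h$, and (2.5) gives

$$|Du(0)-\eta_k|\lesssim\operatorname{av}_{B_{r_k}}|Du-\eta_k|\le CE^{1/2}.$$

This completes the proof.

For the rest of the paper let $\beta=1/(2(d+2)^2)$.

LEMMA 4.3. *There is a number $a'=a'(d,\Lambda)$ with the following property. Let $h\le K^{-a'}$ and $\epsilon=h^{1/(d+2)}$. Let $u$ be a solution in $B_1$ with $\operatorname{av}_{B_1}F(Du)\le K$. Suppose that $v\in C^2(B_{1/8})$ satisfies*

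$$|\nabla v|+|\nabla^2v|\le K,\qquad\int_{B_{1/8}}V(\nabla u_\epsilon-\nabla v)\le K\epsilon .$$

*Then $|Du-\nabla v|\lesssim h^\beta$ in $B_{1/16}$.*

**Proof.** Let $z\in B_{1/16}$, $\eta=\nabla v(z)$ and $r=\epsilon^{1/(d+2)}$, so that $\epsilon r^{-d}=r^2$. Means are taken over $B(z,2r)$ unless otherwise indicated.

We have $\operatorname{av}V(\nabla u_\epsilon-\eta)\lesssim r^2$, and hence $\operatorname{av}|\nabla u_\epsilon-\eta|\lesssim r$. By Poincaré's inequality there is an affine $\ell$ with gradient $\eta$ such that $\operatorname{av}|u_\epsilon-\ell|\lesssim r^2$. Furthermore $\operatorname{av}|\bar u-u_\epsilon|\lesssim r^2$ by (3.1), and $|\bar\ell-\ell|\lesssim h\le r^2$. Thus $w=u-\ell$ satisfies

$$\operatorname{av}V(\bar w/r)\lesssim r,\qquad (h/r)\operatorname{av}V(Dw)\lesssim hr^{-d-1}\le r .$$

Lemma 4.1 gives $\operatorname{av}_{B(z,r)}V(Du-\eta)\lesssim r$. If $a'$ is large, Lemma 4.2 applies in $B(z,r)$ and gives $|Du(z)-\eta|\lesssim r^{1/2}=h^\beta$.

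**5. The gradient bound.** We use four known facts about classical solutions.

(i) In a ball, the Dirichlet problem with continuous data has a unique solution, and the comparison principle holds. For smooth data the solution is $C^2$ up to the boundary [14, Chapters 10, 14, 16].

(ii) A solution in $B(x,\rho)$ satisfies $|\nabla v(x)|\le C\exp(C\operatorname{osc}v/\rho)$ ([3]; [14, §16.2]).

(iii) A solution in $B(x,\rho)$ satisfies $|\nabla^2v(x)|\le C\rho^{-1}\sup F(\nabla v)^5$. This is the stationary case of the estimate of Ecker and Huisken [15, §3], which bounds the second fundamental form by $C\rho^{-1}\sup F(\nabla v)^2$.

(iv) The graph of a solution in $B(x,\rho)$ has area at least $|B_\rho|$ inside the ball of $E_{d+1}$ with center $(x,v(x))$ and radius $\rho$. This follows from the monotonicity formula [16, Chapter 5].

THEOREM 5.1. *Let $D$ satisfy* (a)–(c), *let $u$ be a solution in $B_R$ with $R\ge2\Lambda h$, and put $S=\operatorname{av}_{B_R}F(Du)$. Then there is a classical solution $v$ in $B_{R/8}$, with $|\nabla v|+R|\nabla^2v|\le e^{CS}$, such that*

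$$|Du-\nabla v|\le e^{CS}(h/R)^\beta\quad\text{in }B_{R/16}. \tag{5.1}$$

*In particular $|Du|\le2e^{CS}$ in $B_{R/16}$.*

**Proof.** We may take $R=1$. Note that $S\ge1$. Suppose first that $h$ is so small that Lemma 3.1 applies with $\epsilon=h^{1/(d+2)}$. Then (3.2) reads

$$|\nabla u_\epsilon-(Du)_\epsilon|\le C\epsilon S\quad\text{in }B_{3/4}. \tag{5.2}$$

Let $v$ be the classical solution in $B_{1/4}$ with boundary values $u_\epsilon$, extended by $u_\epsilon$ outside $B_{1/4}$. Since $v$ minimizes area in $B_{1/4}$,

$$\int_{B_{3/4}}F(\nabla v)\le\int_{B_{3/4}}F(\nabla u_\epsilon)\le CS. \tag{5.3}$$

Points of the graph over $B_{1/5}$ whose heights differ by at least $1/10$ are centers of disjoint balls of radius $1/20$. Thus (iv) and (5.3) give $\operatorname{osc}_{B_{1/5}}v\le CS$. By (ii) and (iii),

$$|\nabla v|+|\nabla^2v|\le e^{CS}\quad\text{in }B_{1/8}. \tag{5.4}$$

We next show that $u_\epsilon$ nearly minimizes area. By (5.3), in $B_{2/3}$ we have $|\nabla v_\epsilon|\le C\epsilon^{-d}S$ and $|\nabla^2v_\epsilon|\le C\epsilon^{-d-1}S$. Hence (2.6) gives $|Dv_\epsilon-\nabla v_\epsilon|\le C\epsilon S$ in $B_{1/2}$.

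Fix a smooth $\zeta$ with $0\le\zeta\le1$, equal to one on $B_{3/8}$ and supported in $B_{1/2}$. Let $g$ be the mesh function $v_\epsilon-u$. By (2.7),

$$D(u+\zeta g)=(1-\zeta)Du+\zeta Dv_\epsilon+\rho ,$$

where $|\rho|\le C[g]$ and $\rho$ vanishes outside the shell $3/8-h\le|x|\le1/2+h$. In this shell $v_\epsilon=(u_\epsilon)_\epsilon$, so

$$[g]\le|(u_\epsilon)_\epsilon-\bar u|+Ch\epsilon^{-d}S+\Lambda h\,m_u .$$

By (3.1), $\int|\rho|\le C\epsilon S$. The minimality of $u$, the convexity of $F$ and Jensen's inequality now give

$$\int\zeta F(Du)\le\int\zeta F(\nabla v_\epsilon)+C\epsilon S\le\int\zeta_\epsilon F(\nabla v)+C\epsilon S .$$

On the other hand, by (5.2) and Jensen's inequality,

$$\int\zeta_\epsilon F(\nabla u_\epsilon)\le\int(\zeta_\epsilon)_\epsilon F(Du)+C\epsilon S\le\int\zeta F(Du)+C\epsilon S .$$

We combine these, noting that $\zeta_\epsilon=1$ in $B_{1/4}$ and $v=u_\epsilon$ outside it. Since $\int_{B_{1/4}}\sigma(\nabla v)\cdot\nabla(u_\epsilon-v)=0$, we get

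$$\int_{B_{1/4}}e(\nabla u_\epsilon,\nabla v)=\int_{B_{1/4}}\big(F(\nabla u_\epsilon)-F(\nabla v)\big)\le C\epsilon S .$$

By (2.3) and (5.4), $u$ and $v$ satisfy the hypotheses of Lemma 4.3 with $K=e^{C_0S}$, for some $C_0=C_0(d,\Lambda)$. This proves (5.1) whenever $h\le e^{-C_1S}$, with $C_1=C_1(d,\Lambda)$ sufficiently large.

If $h>e^{-C_1S}$, then (2.5) gives $|Du|\le Ch^{-d}S\le e^{CS}h^\beta$ in $B_{1/16}$, and we take $v=0$. The proof is complete.

THEOREM 5.2. *Let $D$ satisfy* (a)–(c), *let $u$ be a solution in $B_R$ with $R>h$, and let $|u|\le M$ at the nodes of $B_R$. Then*

$$|Du(0)|\le Ce^{CM/R},$$

*where $C$ depends only on $d$ and $\Lambda$.*

**Proof.** If $R<8\Lambda h$ this follows from (a). Otherwise choose $0\le\zeta\le1$, equal to one on $B_{R/2}$, supported in $B_{3R/4}$, with $|\nabla\zeta|\le C/R$. Take $g=\zeta u$ in (2.4). By (2.7),

$$\int\zeta\,(F(Du)-1)\le\int\zeta\,\sigma(Du)\cdot Du\le CMR^{d-1}.$$

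Thus Theorem 5.1 applies in $B_{R/2}$ with $S\le C(1+M/R)$.

**6. Application to the Dirichlet problem.** Let $\Omega$ be a bounded Lipschitz domain, let $b\in C^2(E_d)$, and let $B$ be a ball containing $\overline\Omega$. For $w\in BV(B)$ let $J(w)$ be the area of its graph over $B$, vertical parts included. A *generalized solution* is a function $v$ minimizing $J$ among those equal to $b$ outside $\Omega$. It exists and is a classical solution in $\Omega$, but it may jump across $\partial\Omega$ [16, Chapter 14].

Let $\Omega_h$ be a set of nodes of $\Omega$ containing all those at distance greater than $\Lambda h$ from $\partial\Omega$. Let $u^h$ minimize $\int_BF(Du)$ among mesh functions equal to $b$ outside $\Omega_h$. For small $h$ it exists and is unique, by (b) and strict convexity. (In [1] some cells next to the boundary are omitted from the sum. This is immaterial in §5, but here we keep them.)

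THEOREM 6.1. *Let* (a)–(c) *hold with $\Lambda$ independent of $h$, and let $\Omega'\subset\Omega$ be compact. Then, as $h\to0$,*

$$\sup_{\Omega'}|Du^h-\nabla v|=O(h^\beta).$$

**Proof.** After a dilation we may assume that $\operatorname{dist}(\Omega',\partial\Omega)>3$. Write $u=u^h$ and $\epsilon=h^{1/(d+2)}$.

Since $\Omega$ is Lipschitz, there is a smooth field $X$, compactly supported in $B$, which points outward and is uniformly transversal to $\partial\Omega$. Let $\Psi(x)=x+tX(x)$, where $t$ is a sufficiently large fixed multiple of $\epsilon$. For small $h$ this is a diffeomorphism. It carries every point within $4\epsilon$ of the complement of $\Omega$ to a point farther than $4\epsilon$ from $\Omega$.

Put $Tw=b+(w-b)\circ\Psi$. If $w=b$ at all points farther than $4\epsilon$ from $\Omega$, then $Tw=b$ within $4\epsilon$ of the complement of $\Omega$. Since $\nabla\Psi=I+O(\epsilon)$ and $b-b\circ\Psi$ is $O(\epsilon)$ in $C^1$,

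$$J(Tw)\le(1+O(\epsilon))J(w).$$

The function $g=b+(Tv-b)_\epsilon$ equals $b$ at the nodes outside $\Omega_h$. Its second derivatives are $O(\epsilon^{-d-1})$, so (2.6) gives $Dg=\nabla(Tv)_\epsilon+O(\epsilon)$. By Jensen's inequality,

$$\int_BF(Du)\le\int_BF(Dg)\le J(v)+O(\epsilon). \tag{6.1}$$

Now let $w=b+(u-b)_\epsilon$, where $u-b$ is regarded as a mesh function. Applying (3.2) in balls covering $B$, we get

$$\nabla w=(Du)_\epsilon+O(\epsilon)=\nabla u_\epsilon+O(\epsilon). \tag{6.2}$$

Hence $J(Tw)\le J(v)+O(\epsilon)$. For $0<s<1$ the function $v^s=(1-s)v+sTw$ equals $b$ outside $\Omega$, so $J(v^s)\ge J(v)$. Therefore

$$s^{-1}\big[(1-s)J(v)+sJ(Tw)-J(v^s)\big]\le J(Tw)-J(v)=O(\epsilon).$$

By convexity the bracket is the total mass of a nonnegative measure. We retain only its part in $U=\{x:\operatorname{dist}(x,\Omega')<2\}$ and let $s\to0$. Fatou's lemma and (2.3) give

$$\int_UV(\nabla Tw-\nabla v)=O(\epsilon).$$

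In $U$ we have

$$\nabla Tw=(\nabla w)\circ\Psi+O(\epsilon)\big(1+|(\nabla w)\circ\Psi|\big),\qquad\nabla v=(\nabla v)\circ\Psi+O(\epsilon).$$

Changing variables and using (6.2), we find that $\int_{B(z,1)}V(\nabla u_\epsilon-\nabla v)=O(\epsilon)$, uniformly for $z\in\Omega'$. In view of (6.1), Lemma 4.3 applies in $B(z,1)$ with $K$ independent of $h$ and $z$. This proves the theorem.

**7. Examples.** 1. *For every family of discretizations as in Theorem 6.1, the exponential in Theorem 5.2 is necessary.* For the differential equation such examples go back to Finn [2].

Let $M$ be large and $\delta=e^{-M}$. Scherk's function

$$s(x,y)=\log\frac{\sin(x+\delta)\cos1}{\delta\cos y}$$

is a classical solution in the right half of the unit disc. It is at most $M$ there and is negative for $x=0$. Let $v$ be the solution in the unit disc whose boundary values are odd in $x$ and equal to $\max(s,0)$ for $x\ge0$. Then $v$ is odd in $x$, $|v|\le M$, and $v\ge s$ in the right half. Since $s(10\delta,0)>1$, there is a point $z$ with $|z|\le10\delta$ and $|\nabla v(z)|\ge e^M/10$.

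Regard $v$ as a function of $d$ variables. Apply Theorem 6.1 with $\Omega=B_{3/4}$ and $b=v$ near $\overline\Omega$, so that $v$ gives a generalized solution. Then $D(u^h-v)\to0$ uniformly in $B_{2/3}$, and by (b) the oscillation of $u^h-v$ over the nodes of $B(z,1/2)$ tends to zero. For small $h$, after adding a constant, we have $|u^h|\le M+1$ in $B(z,1/2)$ while $|Du^h(z)|\ge e^M/11$.

2. *For positive solutions of the equations of* [1], *$M$ cannot be replaced by $u(0)$*, although this is permissible in (1.1) by [3].

Take the lattice of width one. Let $u(x,y)=f(x-y)$ and $t_k=f(k+1)-f(k)$. At a node with $x-y=k$ we have $Du=(t_k,-t_{k-1})$, and the difference equation reads $I_k=I_{k-1}$, where

$$I_k=\frac{t_k}{(1+t_{k-1}^2+t_k^2)^{1/2}}+\frac{t_k}{(1+t_k^2+t_{k+1}^2)^{1/2}} .$$

We solve $I_k=1$. Its only constant solution is $t_*=2^{-1/2}$. If $t_*<t_{k-1}\le t_k$, then $I_k$ exceeds one for $t_{k+1}=t_k$ and decreases to a limit less than one as $t_{k+1}\to\infty$. So there is a unique positive root, and it satisfies $t_{k+1}>t_k$.

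Starting from $t_0=t_1>t_*$ we obtain an increasing sequence, which can have no finite limit. Once $t_k\ge1$, the first term of $I_k$ is at least $3^{-1/2}$, and this forces $t_{k+1}\ge3t_k/2$.

Given an integer $R\ge10$, choose $t_0$ so near $t_*$ that, by continuity, $t_k<1$ for $k\le3R$. Let $n$ be the first index with $t_n\ge R$, and normalize $f$ by $f(n-2R)=0$. Then $u$ is a positive solution in the disc of radius $R$ about $(n,0)$. At the center $|Du|\ge R$, while

$$u\le2R+R\sum_{j\ge0}(2/3)^j=5R.$$

After translating and scaling, this is a positive solution in the unit disc, on the lattice of width $1/R$, with $u(0)\le5$ and $|Du(0)|\ge R$.

**8. Remarks.** 1. We return to the notation of [1], where $h$ is the lattice width. Let $u^*$ solve the approximate Plateau problem with arbitrary boundary values of oscillation $M$. By [1, §8] the oscillation of $u^*$ is at most $M$.

Let $P_i$ be a node at distance $\delta\ge10h$ from the boundary. Theorem 5.2 bounds $|Du^*|$ by $Ce^{CM/\delta}$ on the three cells in which $u_i$ enters. Thus at the solution, and away from the boundary, the ellipticity condition (9.1) of [1] holds with a constant independent of $h$.

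Suppose that the initial guess satisfies $G(u^0)\le G(u^*)+h^2$. Since $G(u)-G(u^*)=h^2\sum e(Du,Du^*)$, every $u$ with $G(u)\le G(u^0)$ has $e(Du,Du^*)\le1$ on each cell. By (2.3) and formula (8.4) of [1], the number $\alpha_i$ of [1, §6] then satisfies

$$\alpha_i\ge C^{-1}e^{-CM/\delta}.$$

The descent inequality in the proof of Theorem 6.1 of [1] involves, at step $p$, only the index $i_p$. One may therefore take $\omega_p=\alpha_{i_p}/4$. For such initial guesses the relaxation parameters on a compact subdomain are bounded below independently of $h$.

2. We do not claim that the exponent $\beta$ is best possible. Conditions (a) and (b) involve a single length $h$ throughout the ball, so strongly graded meshes are not covered.
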